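\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\elpb}{\mathcal{EL}^{+}_{\bot}}
\newcommand{\cwm}{cw$^m$}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Thp}{\Theta^p_2}
\newcommand{\Dep}{\Delta^p_2}
\newcommand{\Pip}{\Pi^p_2}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A complexity classification for reasoning in\\ a concept-aware multipreferential lightweight DL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
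In this paper we refine the result of Giordano and Theseider Dupr\'e that concept-wise multipreference entailment from ranked $\elpb$ knowledge bases is $\Pip$-complete. Ranks and specificity induce a preorder on the defeasible inclusions, which we call the shape of the knowledge base. For \emph{every} class of shapes closed under deletion of inclusions, we prove that entailment is in $\PT$ or is complete for one of $\coNP$, $\Thp$, $\Dep$ and $\Pip$, and we determine the case from four combinatorial parameters. The upper bounds allow arbitrary strict TBoxes and ABoxes, and the lower bounds need neither roles nor assertions. In particular, $\Pip$-hardness already holds for two distinguished concepts with unboundedly many ranks and at most two inclusions per rank.

\medskip\noindent
\textbf{Keywords:} Nonmonotonic Reasoning, Description Logics, Preferences, Computational Complexity
\end{abstract}

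\section{Introduction}

Most general statements in an ontology have exceptions. Description Logics (DLs) have therefore been equipped with several nonmonotonic semantics, based for instance on preferential models \citep{GGOP07}, on rational closure \citep{CS10} and on circumscription \citep{BFS11}. In the concept-wise multipreference semantics of \citet{GT20}, each of a number of distinguished concepts comes with a ranked list of its typical properties, in the style of \citet{Brewka04}. Each list orders the domain, and the resulting orders are merged so that more specific concepts prevail. The main result of Giordano and Theseider Dupr\'e is that the corresponding entailment, \emph{\cwm-entailment}, is $\Pip$-complete for the lightweight logic $\elpb$.

As classical reasoning in $\elpb$ is polynomial, this cost is due to the preferences. A modeller controls them by choosing the distinguished concepts, their hierarchy and the ranks. The completeness result does not tell which of these choices are expensive.

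In this paper, we answer this question for all restrictions on the priority structure that are preserved when defeasible inclusions are removed. Ranks and specificity together define a preorder on the defeasible inclusions, the \emph{shape} of the knowledge base. A class of shapes is \emph{hereditary} when it is closed under deleting elements. We prove that, over any hereditary class, \cwm-entailment is in $\PT$, or $\coNP$-complete, or $\Thp$-complete, or $\Dep$-complete, or $\Pip$-complete, and we give an explicit criterion for each case (Theorem~\ref{thm:main}). The theorem of Giordano and Theseider Dupr\'e is the case of the class of all shapes.

The intuition is that there are two sources of hardness: inclusions that are \emph{incomparable} and inclusions that are \emph{tied}. Entailment is tractable when both occur in bounded amounts, and is $\coNP$-hard otherwise. It is $\Pip$-hard when both occur in unbounded amounts in the same shapes, or when there are unboundedly many unrelated pairs of inclusions in which one overrides the other. In every other hereditary class it is in $\Dep$.

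For concrete fragments this sharpens both bounds of the original theorem. The problem remains $\Pip$-hard with two distinguished concepts and two inclusions per rank, if the number of ranks is not bounded. On the other hand, it is in $\Dep$ when specificity is a linear order, in $\Thp$ when the numbers of concepts and ranks are bounded, and in $\coNP$ when the hierarchy has bounded width and there are no ties. Table~\ref{tab} collects these consequences. Some individual cases have known counterparts for propositional belief bases and for database repairs, which we discuss in Section~\ref{sec:concl}.

\section{Preliminaries: $\elpb$ and the \cwm-semantics}\label{sec:prelim}

The concepts of $\elpb$ are given by $C ::= A \mid \top \mid \bot \mid C\sqcap C\mid \exists r.C$, where $A$ is a concept name and $r$ a role name. A TBox is a finite set of concept inclusions $C\sqsubseteq D$ and role inclusions $r_1\circ\dots\circ r_n\sqsubseteq r$. An ABox is a finite set of assertions $C(a)$ and $r(a,b)$. Interpretations $I=\langle\Delta,\cdot^I\rangle$ and classical entailment $\models$ have their standard meaning. Subsumption, concept satisfiability and consistency are decidable in polynomial time, and satisfiable concepts and consistent knowledge bases have finite models \citep{BBL05}.

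The following notions are from \citet{GT20}. A \emph{ranked knowledge base} over the distinguished concepts $C_1,\dots,C_k$ is a tuple $K=\langle \TT,\TT_{C_1},\dots,\TT_{C_k},\mathcal A\rangle$. Here $\TT$ is a TBox (the strict one), $\mathcal A$ is an ABox, and $\TT_{C_j}$ is a finite set of typicality inclusions $\tip(C_j)\sqsubseteq F$, each paired with a non-negative integer \emph{rank}. We call these ranked inclusions \emph{defaults}. We write $\Omega$ for the set of all defaults, and $\tip(C_d)\sqsubseteq D_d$ for the inclusion of $d\in\Omega$. A \emph{query} is an inclusion $\tip(C)\sqsubseteq D$, for arbitrary concepts $C$ and $D$.

An element $x$ of an interpretation $I$ \emph{satisfies} $d$ if $x\notin C_d^I$ or $x\in D_d^I$. Let $S(x)$ be the set of defaults satisfied by $x$, and let $n_{j,l}(x)$ be the number of those that have rank $l$ in $\TT_{C_j}$. \emph{Specificity} is the strict partial order in which $C_h\succ C_j$ iff $\TT\models C_h\sqsubseteq C_j$ and $\TT\not\models C_j\sqsubseteq C_h$.

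\begin{definition}[\cwm-model]\label{def:model}
A \emph{\cwm-model} of $K$ is a finite model $I$ of $\TT$ and $\mathcal A$, with the following relations on its domain. We let $y<_{C_j}x$ if $n_{j,l}(y)\neq n_{j,l}(x)$ for some $l$, and $n_{j,l}(y)>n_{j,l}(x)$ for the greatest such $l$. We let $y\leq_{C_j}x$ if $x<_{C_j}y$ fails. The global preference $y<x$ holds if
\begin{enumerate}
\item[(i)] $y<_{C_j}x$ for some $j$, and
\item[(ii)] for every $j$, either $y\leq_{C_j}x$, or $y<_{C_h}x$ for some $C_h\succ C_j$.
\end{enumerate}
The model satisfies $\tip(C)\sqsubseteq D$ if all $<$-minimal elements of $C^I$ belong to $D^I$.
\end{definition}

Let $\Sigma$ be the set of concepts occurring in $K$ or in the query.\footnote{The concepts of the query are counted as occurring in $K$. \citet{GT20} add them when the query is normalized, and \citet{GT20b} include them explicitly. In our reductions they occur in $K$ in any case.} An interpretation \emph{realizes} a pair $(\Sigma^+,\Sigma^-)$ of subsets of $\Sigma$ if some element belongs to all concepts in $\Sigma^+$ and to none in $\Sigma^-$.

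\begin{definition}[\cwm-entailment]
A \cwm-model $I$ is \emph{canonical} if it realizes every pair that is realized in some model of $\TT$. It is \emph{$\tip$-compliant} if each non-empty $C_j^I$ has an element satisfying all defaults of $\TT_{C_j}$. The knowledge base $K$ \emph{\cwm-entails} a query if the query holds in all its canonical $\tip$-compliant \cwm-models.
\end{definition}

The original definition expresses realizability as the satisfiability of an $\elpb$ concept, by introducing for each $F\in\Sigma$ a fresh name $\overline F$ with $F\sqcap\overline F\sqsubseteq\bot$. The two formulations agree, since $\overline F$ can be interpreted as the complement of $F$. In particular, a pair realized in a model of $\TT$ is realized in a finite one.

As usual, $\Dep$ is polynomial time with an NP oracle, and $\Thp$ is its subclass in which all oracle queries are asked in parallel. Thus $\PT\subseteq\coNP\subseteq\Thp\subseteq\Dep\subseteq\Pip$. Hardness refers to polynomial-time many-one reductions.

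\section{From ranked TBoxes to a preorder on defaults}\label{sec:shape}

Definition~\ref{def:model} uses priorities at two stages: ranks within a concept, and specificity between concepts. We first merge the two.

\begin{definition}[Shape]
A \emph{shape} is a finite set with a preorder $\unrhd$. The \emph{shape of $K$} is the set $\Omega$, where $d\unrhd e$ iff either $C_d\succ C_e$, or $d$ and $e$ belong to the same ranked TBox and the rank of $d$ is at least that of $e$.
\end{definition}

We call the elements of any shape defaults. Two defaults are \emph{tied} if $d\unrhd e\unrhd d$, and the classes of tied defaults are the \emph{blocks}. We say that $d$ is \emph{above} $e$, and $e$ is \emph{below} $d$, written $d\rhd e$, if $d\unrhd e$ and they are not tied. This gives a strict partial order on blocks as well. In the shape of $K$, a block consists of the defaults of one rank for one concept. The shape is computable from $K$ in polynomial time.

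\begin{example}\label{ex}
Let $\TT$ contain $\mathit{Bicycle}\sqsubseteq\mathit{Vehicle}$, $\mathit{Motorized}\sqcap\mathit{Pedalled}\sqsubseteq\bot$ and $\mathit{InUse}\sqcap\mathit{OnDisplay}\sqsubseteq\bot$. Consider the following defaults, where $d_1$ has rank $1$ and the others have rank $0$:
\[
\begin{array}{ll}
(d_1)\ \ \tip(\mathit{Vehicle})\sqsubseteq\mathit{Motorized}\qquad & (d_4)\ \ \tip(\mathit{Bicycle})\sqsubseteq\mathit{Pedalled}\\
(d_2)\ \ \tip(\mathit{Vehicle})\sqsubseteq\mathit{Insured} & (d_5)\ \ \tip(\mathit{Antique})\sqsubseteq\mathit{OnDisplay}\\
(d_3)\ \ \tip(\mathit{Vehicle})\sqsubseteq\mathit{InUse}
\end{array}
\]
The shape consists of the chain of blocks $\{d_4\}\rhd\{d_1\}\rhd\{d_2,d_3\}$ and of the block $\{d_5\}$, which is incomparable with the others.
\end{example}

\begin{definition}[Domination]
The \emph{profile} of $X\subseteq\Omega$ is the function $b\mapsto|X\cap b|$ on blocks. Compared with $X$, a set $Y$ \emph{gains} on $b$ if $|Y\cap b|>|X\cap b|$, and \emph{loses} on $b$ if $|Y\cap b|<|X\cap b|$. The set $Y$ \emph{dominates} $X$ if it gains on some block, and every block on which it loses is below a block on which it gains.
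\end{definition}

Domination depends only on profiles, so we also apply the term to them. Note that a set dominates its proper subsets.

\begin{proposition}\label{prop:dom}
Domination is a strict partial order. In a \cwm-model, $y<x$ iff $S(y)$ dominates $S(x)$.
\end{proposition}
\begin{proof}
Let $W$ be the set of blocks on which the profiles of $X$ and $Y$ differ. Then $Y$ dominates $X$ iff $W\neq\emptyset$ and $Y$ gains on all maximal members of $W$. Consider the linear extensions of $\rhd$, listed from the top. The first member of $W$ in any of them is maximal in $W$. Conversely, each maximal member $b$ of $W$ is first in an extension that begins with the blocks above $b$, followed by $b$. So $Y$ dominates $X$ iff its profile is lexicographically greater in every linear extension. An intersection of strict partial orders is a strict partial order.

Now let $X=S(x)$ and $Y=S(y)$, and call $C_j$ \emph{affected} if one of its blocks is in $W$. Conditions (i) and (ii) hold iff some concept is affected and $y<_{C_j}x$ for each $\succ$-maximal affected $C_j$. Indeed, for such a $C_j$ the second alternative of (ii) is impossible, while every other affected concept is less specific than such a $C_j$. Finally, the maximal members of $W$ are obtained by taking, for each $\succ$-maximal affected concept, its block of greatest rank in $W$.
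\end{proof}

We next dispose of the question whether models exist. Call $K$ \emph{admissible} if $(\TT,\mathcal A)$ is consistent and, whenever $C_j$ is satisfiable w.r.t.\ $\TT$, so is the conjunction of $C_j$ with all $D_d$, $d\in\TT_{C_j}$. This can be tested in polynomial time. The proofs of the next two propositions are in Appendix~\ref{app:shape}.

\begin{proposition}\label{prop:adm}
$K$ has a canonical $\tip$-compliant \cwm-model iff it is admissible.
\end{proposition}

Fix a query $\tip(C)\sqsubseteq D$. For $X\subseteq\Omega$, the concept $E_X$ is obtained by applying the defaults in $X$ to $C$ as long as possible. Start from $E=C$, and add the conjunct $D_d$ to $E$ whenever $d\in X$ has not yet been used and $\TT\models E\sqsubseteq C_d$. The resulting set of conjuncts does not depend on the order of the steps, and it grows with $X$.

\begin{definition}[Optimal sets]
A set $X\subseteq\Omega$ is \emph{feasible} if $E_X$ is satisfiable w.r.t.\ $\TT$. It \emph{supports} the query if $\TT\models E_X\sqsubseteq D$. It is \emph{optimal} if it is feasible and no feasible set dominates it.
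\end{definition}

Feasibility and support are decidable in polynomial time, and subsets of feasible sets are feasible.

\begin{proposition}\label{prop:opt}
A canonical \cwm-model satisfies the query iff every optimal set supports it. Hence $K$ \cwm-entails the query iff $K$ is not admissible or every optimal set supports the query.
\end{proposition}

In Example~\ref{ex}, with $C=\mathit{Antique}\sqcap\mathit{Bicycle}$, the optimal sets are $\{d_2,d_3,d_4\}$ and $\{d_2,d_4,d_5\}$. Typical antique bicycles are thus insured and pedalled, while it is left open whether they are in use.

\section{Classifying shapes by the cost of entailment}\label{sec:main}

We say that a block $b$ \emph{carries} $|b|-1$ ties. The \emph{level} of $b$ is the number of blocks, other than $b$, that are not above $b$.

\begin{definition}[Parameters]
For a shape $P$:
\begin{itemize}
\item $\theta(P)$ is the total number of ties carried by its blocks;
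\item $\iota(P)$ is the number of blocks outside a longest chain of blocks;
\item $\mu(P)$ is the greatest $n$ for which there are $2n$ distinct blocks $a_1,b_1,\dots,a_n,b_n$ among which the only comparabilities are $a_i\rhd b_i$, $i=1,\dots,n$;
\item $\delta(P)$ is the greatest $n\geq 0$ such that the blocks of level at least $n$ together carry at least $n$ ties.
\end{itemize}
\end{definition}

Thus $\theta$ measures ties, $\iota$ measures incomparability, and $\mu$ counts mutually unrelated overridings. The parameter $\delta\leq\theta$ is small when almost all ties are close to the bottom of the shape. All four parameters equal $1$ in Example~\ref{ex}.

A class $\HH$ of shapes is \emph{hereditary} if it is closed under isomorphism and under restriction to subsets. Let $\Ent(\HH)$ be the problem of deciding whether $K$ \cwm-entails a query, given the query and a ranked $\elpb$ knowledge base $K$ whose shape is in $\HH$. Membership of the shape in $\HH$ is a promise: algorithms have to be correct on such inputs, and reductions have to produce such inputs. We do not assume that $\HH$ is decidable.

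\begin{theorem}\label{thm:main}
Let $\HH$ be a hereditary class of shapes. The complexity of $\Ent(\HH)$ is given by the first of the following cases that applies.
\begin{enumerate}
\item[(1)] If $\mu$ or $\min(\iota,\theta)$ is unbounded on $\HH$, it is $\Pip$-complete.
\item[(2)] If $\delta$ is unbounded on $\HH$, it is $\Dep$-complete.
\item[(3)] If $\theta$ is unbounded on $\HH$, it is $\Thp$-complete.
\item[(4)] If $\iota$ is unbounded on $\HH$, it is $\coNP$-complete.
\item[(5)] Otherwise, it is in $\PT$.
\end{enumerate}
The lower bounds hold for admissible knowledge bases without roles and with an empty ABox, and for queries $\tip(C)\sqsubseteq D$ in which $C$ and $D$ are concept names.
\end{theorem}

Since $\delta\leq\theta$ and $2\mu\leq\iota+2$, case (5) applies exactly when $\iota$ and $\theta$ are both bounded. Unless $\PT=\mathrm{NP}$, these are therefore the only tractable hereditary classes.

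\section{Reasoning under restricted shapes}\label{sec:reason}

In this section we state the upper and lower bounds behind Theorem~\ref{thm:main}, derive the theorem, and apply it to syntactic fragments. The bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

The algorithms rest on two observations. If $\iota$ is bounded, there are only polynomially many profiles of optimal sets, and they can be listed. If $\theta$ and $\mu$ are bounded, there may be exponentially many, but a feasible set that is not optimal has an improvement described by a bounded number of choices.

\begin{proposition}\label{prop:upper}
Let $t$ be a constant. Deciding \cwm-entailment is:
\begin{enumerate}
\item[(a)] in $\Pip$ for arbitrary shapes;
\item[(b)] in $\Dep$ for shapes with $\iota\leq t$;
\item[(c)] in $\Thp$ for shapes with $\iota\leq t$ and $\delta\leq t$;
\item[(d)] in $\coNP$ for shapes with $\theta\leq t$ and $\mu\leq t$;
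\item[(e)] possible, for arbitrary shapes, in time $2^{O(\iota+\theta)}$ times a fixed polynomial in the input size.
\end{enumerate}
\end{proposition}

Part (a) is the upper bound of \citet{GT20}. For the lower bounds, the difficulty is that we cannot choose the shape: the tied and the incomparable defaults available in $\HH$ may be placed in many ways with respect to each other. We give reductions that do not depend on this placement, and use Ramsey's theorem to construct suitable members of $\HH$ in polynomial time.

\begin{proposition}\label{prop:lower}
Let $\HH$ be hereditary. Even under the restrictions at the end of Theorem~\ref{thm:main}, $\Ent(\HH)$ is:
\begin{enumerate}
\item[(a)] $\Pip$-hard if $\mu$ or $\min(\iota,\theta)$ is unbounded on $\HH$;
\item[(b)] $\Dep$-hard if $\delta$ is unbounded on $\HH$;
\item[(c)] $\Thp$-hard if $\theta$ is unbounded on $\HH$;
\item[(d)] $\coNP$-hard if $\iota$ is unbounded on $\HH$.
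\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Hardness is Proposition~\ref{prop:lower}. For membership we use Proposition~\ref{prop:upper}. Cases (1), (4) and (5) follow from parts (a), (d) and (e), respectively. In cases (2) and (3), let $t$ bound $\mu$ and $\min(\iota,\theta)$ on $\HH$, and in case (3) let it bound $\delta$ too. Compute $\theta$ for the shape of the input. If $\theta\leq t$, one oracle query suffices by part (d). Otherwise $\iota\leq t$, and we apply part (b) in case (2) and part (c) in case (3).
\end{proof}

\subsection{Some syntactic fragments}

Let $\rho$ be a bound on the number of distinct ranks in each ranked TBox, and $s$ a bound on the number of its inclusions that share a rank. Each is a positive constant, or $\infty$ when no bound is imposed. The \emph{width} of $\succ$ is the greatest number of pairwise $\succ$-incomparable distinguished concepts.

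\begin{table}[t]
\centering\small
\begin{tabular}{l||ccc|ccc}
\hline
 & \multicolumn{3}{c|}{$s=1$} & $2\leq s<\infty$ & $s=\infty$ & $s\geq2$\\
distinguished concepts & $\rho=1$ & $2\leq\rho<\infty$ & $\rho=\infty$ & $\rho<\infty$ & $\rho<\infty$ & $\rho=\infty$\\
\hline\hline
one & $\PT$ & $\PT$ & $\PT$ & $\PT$ & $\Thp$ & $\Dep$\\
at most $w$ & $\PT$ & $\PT$ & $\coNP$ & $\PT$ & $\Thp$ & $\Pip$\\
$\succ$ linear & $\PT$ & $\PT$ & $\PT$ & $\Dep$ & $\Dep$ & $\Dep$\\
$\succ$ of width at most $w$ & $\coNP$ & $\coNP$ & $\coNP$ & $\Pip$ & $\Pip$ & $\Pip$\\
$\succ$ empty & $\coNP$ & $\Pip$ & $\Pip$ & $\Pip$ & $\Pip$ & $\Pip$\\
unrestricted & $\Pip$ & $\Pip$ & $\Pip$ & $\Pip$ & $\Pip$ & $\Pip$\\
\hline
\end{tabular}
\caption{Complexity of \cwm-entailment, for any constant $w\geq2$. In the last four rows the number of distinguished concepts is not bounded.}
\label{tab}
\end{table}

\begin{corollary}\label{cor:table}
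For each fragment in Table~\ref{tab}, \cwm-entailment belongs to the indicated class. It is complete for that class whenever the entry is not $\PT$.
\end{corollary}

The reductions also apply to the weighted knowledge bases of \citet{GT21}, for which that paper gives a $\Pip$ upper bound. There, defaults have integer weights, and two instances of $C_j$ are compared by the total weight of the defaults for $C_j$ that they satisfy. The global preference is again given by (i) and (ii), and entailment refers to all canonical models.

\begin{corollary}\label{cor:weights}
For weighted knowledge bases, \cwm-entailment is $\Pip$-hard when all weights equal $1$. It is also $\Pip$-hard for two distinguished concepts and positive weights written in binary.
\end{corollary}

Both corollaries are proved at the end of Appendix~\ref{app:lower}.

\section{Conclusions and related work}\label{sec:concl}

We have determined the complexity of \cwm-entailment in $\elpb$ for every hereditary class of shapes. The classification also bears on implementations. Outside case (1), polynomially many calls to a solver for NP problems suffice, and in case (4) a single call does. In case (1) this is impossible unless the polynomial hierarchy collapses to $\Dep$.

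The closest work is that of \citet{GT20}, to which the semantics and the general $\Pip$ bound are due. Proposition~\ref{prop:opt} is a set-theoretic form of their idea of optimizing the properties of a single prototypical element. Our lower bounds do not use the reduction sketched in Appendix~C of their arXiv version, which needs repair as printed. For the program $\{p_1\}$, its axioms (1) and (2) make the two typical properties of $M_1$ disjoint, so that the knowledge base is not admissible and entails every query. Proposition~\ref{prop:lower} confirms their statement. For a different, many-valued semantics of weighted knowledge bases, \citet{AGT23} lower a $\Pip$ upper bound to $\Thp$.

The global preference is a prioritized combination of preference relations, as studied by \citet{ARS02}. Domination corresponds to the cardinality-based comparison for partially preordered belief bases of \citet{Yahi08}; for the complexity of inference from such bases see \citet{BY09}.

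Several particular families of priorities are well understood for propositional Horn bases. Skeptical inference is polynomial for linearly ordered bases, $\coNP$-complete for inclusion-maximal subbases, $\Thp$-complete for subbases of maximum cardinality, and $\Dep$-complete for lexicographically preferred subbases \citep{EG92,CLS98,Nebel98}. For Horn conditional knowledge bases see \citet{EL00}. These results are the counterparts of our theorem for linear orders, antichains, single blocks and total preorders. The greedy and the oracle procedure for a chain, and the reductions from maximum-cardinality and lexicographic optimization problems, follow that literature.

In the absence of ties, domination is the global improvement relation of \citet{SCM12}, except that their priorities relate conflicting facts only. They prove $\Pip$-completeness of query answering over globally optimal repairs. \citet{BB20} obtain it for DL-Lite, also with transitive priorities, while priorities given by scores lead to $\coNP$-completeness. The dichotomies of \citet{FKK15} for checking such repairs are organized by the integrity constraints. We are not aware of an earlier classification that ranges over all hereditary classes of priorities. The use of Ramsey's theorem to find regular members of a hereditary class is a standard device, for which see \citet{LY80}.

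We have left the strict TBox unrestricted, and it would be interesting to restrict it together with the shape. Nominals are not covered, since Proposition~\ref{prop:adm} depends on disjoint unions. For weighted knowledge bases we have proved only lower bounds.

\begin{thebibliography}{99}\small

\bibitem[Alviano et~al.(2023)]{AGT23}
Alviano, M., Giordano, L., and Theseider Dupr\'e, D. 2023. Complexity and scalability of defeasible reasoning in many-valued weighted knowledge bases with typicality. arXiv:2303.04534.

\bibitem[Andr\'eka et~al.(2002)]{ARS02}
Andr\'eka, H., Ryan, M., and Schobbens, P.-Y. 2002. Operators and laws for combining preference relations. \emph{J. Log. Comput. 12}, 13--53.

\bibitem[Baader et~al.(2005)]{BBL05}
Baader, F., Brandt, S., and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. In \emph{Proc. IJCAI 2005}, 364--369.

\bibitem[Benferhat and Yahi(2009)]{BY09}
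Benferhat, S. and Yahi, S. 2009. Complexity and cautiousness results for reasoning from partially preordered belief bases. In \emph{Proc. ECSQARU 2009}, 817--828.

\bibitem[Bienvenu and Bourgaux(2020)]{BB20}
Bienvenu, M. and Bourgaux, C. 2020. Querying and repairing inconsistent prioritized knowledge bases: Complexity analysis and links with abstract argumentation. In \emph{Proc. KR 2020}. arXiv:2003.05746.

\bibitem[Bonatti et~al.(2011)]{BFS11}
Bonatti, P.~A., Faella, M., and Sauro, L. 2011. Defeasible inclusions in low-complexity DLs. \emph{J. Artif. Intell. Res. 42}, 719--764.

\bibitem[Brewka(2004)]{Brewka04}
Brewka, G. 2004. A rank based description language for qualitative preferences. In \emph{Proc. ECAI 2004}, 303--307.

\bibitem[Casini and Straccia(2010)]{CS10}
Casini, G. and Straccia, U. 2010. Rational closure for defeasible description logics. In \emph{Proc. JELIA 2010}, 77--90.

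\bibitem[Cayrol et~al.(1998)]{CLS98}
Cayrol, C., Lagasquie-Schiex, M.-C., and Schiex, T. 1998. Nonmonotonic reasoning: From complexity to algorithms. \emph{Ann. Math. Artif. Intell. 22}, 207--236.

\bibitem[Eiter and Gottlob(1992)]{EG92}
Eiter, T. and Gottlob, G. 1992. On the complexity of propositional knowledge base revision, updates, and counterfactuals. \emph{Artif. Intell. 57}, 227--270.

\bibitem[Eiter and Lukasiewicz(2000)]{EL00}
Eiter, T. and Lukasiewicz, T. 2000. Default reasoning from conditional knowledge bases: Complexity and tractable cases. \emph{Artif. Intell. 124}, 169--241.

\bibitem[Fagin et~al.(2015)]{FKK15}
Fagin, R., Kimelfeld, B., and Kolaitis, P.~G. 2015. Dichotomies in the complexity of preferred repairs. In \emph{Proc. PODS 2015}.

\bibitem[Giordano et~al.(2007)]{GGOP07}
Giordano, L., Gliozzi, V., Olivetti, N., and Pozzato, G.~L. 2007. Preferential description logics. In \emph{Proc. LPAR 2007}, 257--272.

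\bibitem[Giordano and Theseider~Dupr\'e(2020a)]{GT20}
Giordano, L. and Theseider Dupr\'e, D. 2020a. An ASP approach for reasoning in a concept-aware multipreferential lightweight DL. \emph{Theory Pract. Log. Program. 20}, 751--766. arXiv:2006.04387.

\bibitem[Giordano and Theseider~Dupr\'e(2020b)]{GT20b}
Giordano, L. and Theseider Dupr\'e, D. 2020b. A framework for a modular multi-concept lexicographic closure semantics. arXiv:2009.00964.

\bibitem[Giordano and Theseider~Dupr\'e(2021)]{GT21}
Giordano, L. and Theseider Dupr\'e, D. 2021. Weighted conditional $\mathcal{EL}^\bot$ knowledge bases with integer weights: An ASP approach. arXiv:2109.08286.

\bibitem[Krentel(1988)]{Krentel88}
Krentel, M.~W. 1988. The complexity of optimization problems. \emph{J. Comput. Syst. Sci. 36}, 490--509.

\bibitem[Lewis and Yannakakis(1980)]{LY80}
Lewis, J.~M. and Yannakakis, M. 1980. The node-deletion problem for hereditary properties is NP-complete. \emph{J. Comput. Syst. Sci. 20}, 219--230.

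\bibitem[Nebel(1998)]{Nebel98}
Nebel, B. 1998. How hard is it to revise a belief base? In \emph{Handbook of Defeasible Reasoning and Uncertainty Management Systems}, vol.~3. Kluwer, 77--145.

\bibitem[Spakowski and Vogel(2000)]{SV00}
Spakowski, H. and Vogel, J. 2000. $\Thp$-completeness: A classical approach for new results. In \emph{Proc. FSTTCS 2000}, 348--360.

\bibitem[Staworko et~al.(2012)]{SCM12}
Staworko, S., Chomicki, J., and Marcinkowski, J. 2012. Prioritized repairing and consistent query answering in relational databases. \emph{Ann. Math. Artif. Intell. 64}, 209--246.

\bibitem[Wagner(1987)]{Wagner87}
Wagner, K.~W. 1987. More complicated questions about maxima and minima, and some closures of NP. \emph{Theor. Comput. Sci. 51}, 53--80.

\bibitem[Wrathall(1976)]{Wrathall76}
Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. \emph{Theor. Comput. Sci. 3}, 23--33.

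\bibitem[Yahi et~al.(2008)]{Yahi08}
Yahi, S., Benferhat, S., Lagrue, S., S\'erayet, M., and Papini, O. 2008. A lexicographic inference for partially preordered belief bases. In \emph{Proc. KR 2008}.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:shape}}\label{app:shape}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Let $I$ be a canonical $\tip$-compliant \cwm-model. It is a model of $(\TT,\mathcal A)$. If $C_j$ is satisfiable, then $C_j^I\neq\emptyset$ by canonicity, and $\tip$-compliance gives an instance of $C_j$ and of all $D_d$, $d\in\TT_{C_j}$. So $K$ is admissible.

Conversely, let $K$ be admissible. Take a finite model of $(\TT,\mathcal A)$ and, for each pair $(\Sigma^+,\Sigma^-)$ realized in a model of $\TT$, a finite model of $\TT$ realizing it. Let $I$ be their disjoint union, with individual names interpreted in the first component. An element belongs to the same concepts in $I$ as in its component, and role inclusions are preserved. Hence $I$ is a canonical \cwm-model. If $C_j^I\neq\emptyset$, then by admissibility $I$ realizes $(\{C_j\}\cup\{D_d\mid d\in\TT_{C_j}\},\emptyset)$. So $I$ is $\tip$-compliant.
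\end{proof}

\begin{lemma}\label{lem:types}
Let $I$ be a canonical \cwm-model and $X\subseteq\Omega$.
\begin{enumerate}
\item[(a)] If $x\in C^I$ and $X\subseteq S(x)$, then $x\in E_X^I$. In particular, $S(x)$ is feasible.
\item[(b)] If $X$ is feasible, there is $x\in C^I$ such that $X\subseteq S(x)$, and $x\in D^I$ iff $X$ supports the query.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use induction on the construction of $E_X$. If $x\in E^I$, $d\in X$ and $\TT\models E\sqsubseteq C_d$, then $x\in C_d^I$. As $x$ satisfies $d$, we get $x\in D_d^I$.

(b) For each $F\in\Sigma\cup\{\bot\}$ with $\TT\not\models E_X\sqsubseteq F$, choose a model of $\TT$ with an element $x_F$ that is in $E_X$ and not in $F$. By feasibility, $F=\bot$ is one such concept. Form the direct product of these models. By induction on concepts, a tuple belongs to an $\elpb$ concept iff all its components do. Thus the product satisfies the concept inclusions of $\TT$, and it satisfies the role inclusions componentwise. The tuple $(x_F)_F$ belongs to a concept $G\in\Sigma$ iff $\TT\models E_X\sqsubseteq G$. By canonicity, some element $x$ of $I$ has the same property. Then $x\in C^I$, and $x\in D^I$ iff $X$ supports the query. If $d\in X$ and $x\in C_d^I$, then $\TT\models E_X\sqsubseteq C_d$, so $D_d$ is a conjunct of $E_X$ and $x\in D_d^I$. Hence $X\subseteq S(x)$.
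\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $I$ be canonical and $x\in C^I$. We claim that $x$ is minimal in $C^I$ iff $S(x)$ is optimal. If $y\in C^I$ and $y<x$, then $S(y)$ is feasible and dominates $S(x)$, by Lemma~\ref{lem:types}(a) and Proposition~\ref{prop:dom}. If a feasible $Y$ dominates $S(x)$, Lemma~\ref{lem:types}(b) gives $y\in C^I$ with $Y\subseteq S(y)$. Then $S(y)$ dominates $S(x)$, so $y<x$. This proves the claim.

If all optimal sets support the query, each minimal $x$ lies in $E_{S(x)}^I\subseteq D^I$. If an optimal $X$ does not support it, Lemma~\ref{lem:types}(b) gives $x\in C^I\setminus D^I$ with $X\subseteq S(x)$. As $S(x)$ is feasible and $X$ is optimal, $S(x)=X$. So $x$ is minimal and $I$ falsifies the query. The second assertion follows by Proposition~\ref{prop:adm}.
\end{proof}

\section{Proofs for Section~\ref{sec:reason}: upper bounds}\label{app:upper}

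All algorithms first test admissibility. By Proposition~\ref{prop:opt}, it remains to decide whether every optimal set supports the query. Let $N=|\Omega|$. A profile is called feasible (optimal) if it is the profile of a feasible (optimal) set. Note that a feasible set with an optimal profile is optimal.

\begin{lemma}\label{lem:cover}
Let $V$ be a set of feasible profiles containing all optimal ones. The optimal profiles are exactly the members of $V$ not dominated by a member of $V$.
\end{lemma}
\begin{proof}
No feasible profile dominates an optimal one. As domination is a strict partial order on a finite set, every feasible profile that is not optimal is dominated by an optimal one.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $B$ be a set of blocks, and $L$ a chain of singleton blocks each of which is above all members of $B$. Let $R$ be the set of defaults in the remaining blocks. For feasible $Z\subseteq R$, let $g(Z)$ be obtained from $Z$ by scanning $L$ from the top and adding each default whose addition preserves feasibility. Then every optimal $X$ satisfies $X\setminus\bigcup B=g(X\cap R)$.
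\end{lemma}
\begin{proof}
The set $Y=g(X\cap R)$ is feasible and agrees with $X$ on $R$. Suppose that they differ on $L$, and let $\{d\}$ be the highest block of $L$ where they do. If $d\in X$, then the set built before $d$ is scanned, together with $d$, is a subset of $X$. It is therefore feasible, and $d$ would have been added. So $d\in Y\setminus X$. Thus $Y$ gains on $\{d\}$, and loses only on lower blocks of $L$ or on members of $B$. All of these are below $\{d\}$, so $Y$ dominates $X$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:low}
Let $\delta(P)\leq t$ and let $B$ be the set of blocks of level at most $t$. Then $|B|\leq t+1$, and the blocks outside $B$ carry at most $t$ ties in total.
\end{lemma}
\begin{proof}
A maximal member of $B$ has level at least $|B|-1$, which gives the first claim. The second says that $n=t+1$ fails the condition in the definition of $\delta$.
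\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(a) To refute entailment, guess a feasible $X$ not supporting the query, and check with an NP oracle that no feasible set dominates it.

\smallskip
(b) Fix a longest chain of blocks. There are at most $(N+1)^t$ ways $v$ of assigning counts to the blocks outside it. For each $v$, ask the oracle whether some feasible profile extends $v$. If so, compute the one that is lexicographically greatest along the chain. This is done by fixing the counts from the top, with at most $N+1$ NP queries per block. Let $V$ be the set of profiles obtained. A feasible profile outside $V$ is dominated by the member of $V$ with the same $v$, so $V$ contains all optimal profiles. Lemma~\ref{lem:cover} identifies them. A last query asks whether some feasible set with one of these profiles fails to support the query.

\smallskip
(c) Let $B$ be as in Lemma~\ref{lem:low}. Fix a longest chain, and let $L$ consist of its singleton blocks that are above all members of $B$. Consider a block outside $B\cup L$. It is off the chain (at most $t$ blocks), or it is not a singleton (at most $t$ blocks, by Lemma~\ref{lem:low}), or it is not above some $b\in B$ (at most $t$ blocks for each $b$). So there are at most $t^2+3t$ such blocks, and they carry at most $t$ ties. Hence the set $R$ of Lemma~\ref{lem:greedy} has at most $t^2+4t$ elements.

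List the profiles that agree outside $B$ with the profile of $g(Z)$, for some feasible $Z\subseteq R$. There are at most $2^{|R|}(N+1)^{t+1}$ of them, and no oracle is needed to list them. By Lemma~\ref{lem:greedy} they include all optimal profiles. For each listed profile ask, in parallel, whether it is feasible, and whether it is the profile of a feasible set not supporting the query. By Lemma~\ref{lem:cover}, the answers of the first kind determine the optimal profiles. The query is entailed iff the answer of the second kind is negative for all of these.

\smallskip
(d) It suffices to decide in polynomial time whether a feasible $X$ is optimal, since the oracle in (a) can then be removed. Let $R$ be the union of the blocks that are not singletons, so $|R|\leq2t$. For a set $A$ of blocks and $Z\subseteq R$, put
\[
Y(A,Z)=Z\;\cup\;\Big(\big(\textstyle\bigcup A\big)\setminus R\Big)\;\cup\;\{d\in X\setminus R\mid \{d\}\text{ is below no member of }A\}.
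\]
We claim that, if $X$ is not optimal, then some $Y(A,Z)$ with $|A|\leq\max(t,1)$ is feasible and dominates $X$. There are polynomially many such sets, and all can be tested.

Let a feasible $Y$ dominate $X$. Choose an inclusion-minimal non-empty set $A$ of blocks on which $Y$ gains, such that every block on which $Y$ loses is below a member of $A$. Suppose $|A|\geq2$. By minimality, for each $a\in A$ there is a block $b_a$ on which $Y$ loses, and which is below $a$ and below no other member of $A$. The blocks $a$ and $b_a$, for $a\in A$, are all distinct. Let $a'\neq a$ be in $A$. By the choice of $b_a$, we do not have $a'\rhd b_a$. Hence neither $a'\rhd a$ nor $b_{a'}\rhd b_a$ nor $b_{a'}\rhd a$ holds, as each implies $a'\rhd b_a$. The only comparabilities among these blocks are thus $a\rhd b_a$, and $|A|\leq\mu\leq t$.

Now let $Y'=Y(A,Y\cap R)$. The set $Y$ gains on the singleton members of $A$, and does not lose on blocks that are below no member of $A$. So $Y'\subseteq Y$, and $Y'$ is feasible. On $R$ it agrees with $Y$. It follows that $Y'$ gains on every member of $A$, and loses only on blocks below a member of $A$. Hence $Y'$ dominates $X$, as claimed.

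\smallskip
(e) Apply Lemma~\ref{lem:greedy} with $B=\emptyset$ and with $L$ the set of singleton blocks on a longest chain. At most $\iota+\theta$ blocks remain, so $|R|\leq\iota+2\theta$. Every optimal set is one of the at most $2^{|R|}$ feasible sets $g(Z)$. Compare these pairwise to find the optimal ones (Lemma~\ref{lem:cover}), and test each for support.
\end{proof}

\section{Proofs for Section~\ref{sec:reason}: lower bounds}\label{app:lower}

Propositional formulas are taken without truth constants. Besides the $\coNP$-completeness of validity, we use three known results.
\begin{itemize}
\item Deciding the truth of $\forall p_1\dots p_n\,\exists q_1\dots q_m\,\varphi$ is $\Pip$-complete \citep{Wrathall76}. By adding dummy variables, we may take $m=n$ when convenient.
\item Deciding whether $q_n$ is true in the lexicographically greatest model of a satisfiable formula $\varphi(q_1,\dots,q_n)$ is $\Dep$-complete \citep{Krentel88}. Satisfiability can be ensured by passing to $(q_0\wedge\varphi)\vee(\neg q_0\wedge\dots\wedge\neg q_n)$, with a new most significant variable $q_0$.
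\item Let $\mathrm{vc}(G)$ be the size of a minimum vertex cover of a graph $G$. Deciding whether $\mathrm{vc}(G_1)\geq\mathrm{vc}(G_2)$ is $\Thp$-complete \citep{Wagner87,SV00}. As $\Thp$ is closed under complement, so is deciding whether $\mathrm{vc}(G_1)<\mathrm{vc}(G_2)$.
\end{itemize}

\subsection{Knowledge bases with a prescribed shape}

A \emph{layout} consists of a strict partial order $\succ$ on $\{1,\dots,k\}$ and a finite set $\Omega$, with an index $j(d)\in\{1,\dots,k\}$ and a rank for each $d\in\Omega$. It determines a shape in the same way as a knowledge base does. Every shape has a layout, with one index per block and all ranks $0$.

A \emph{positive formula} over $\Omega$ is built from elements of $\Omega$ by $\wedge$ and $\vee$. We identify $X\subseteq\Omega$ with the assignment that makes exactly its members true.

\begin{lemma}\label{lem:realize}
Given a layout, a positive formula $\beta$ over $\Omega$ and $z\in\Omega$, one can construct in polynomial time an admissible knowledge base with that layout, and a query, such that the feasible sets are those falsifying $\beta$, and the query is \cwm-entailed iff $z$ belongs to every optimal set. There are no roles or assertions, and the query uses only concept names.
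\end{lemma}
\begin{proof}
Take concept names $Q,C_1,\dots,C_k$, and a name $A_\psi$ for each $\psi$ that is an element of $\Omega$ or a subformula of $\beta$. The default $d$ is $\tip(C_{j(d)})\sqsubseteq A_d$, with the prescribed rank. The query is $\tip(Q)\sqsubseteq A_z$. The strict TBox consists of:
\[
\begin{array}{ll}
C_h\sqsubseteq C_j & \text{for } h\succ j,\\
Q\sqsubseteq C_j & \text{for all } j,\\
A_\psi\sqcap A_\chi\sqsubseteq A_{\psi\wedge\chi} & \text{for each subformula }\psi\wedge\chi,\\
A_\psi\sqsubseteq A_{\psi\vee\chi},\quad A_\chi\sqsubseteq A_{\psi\vee\chi}\qquad & \text{for each subformula }\psi\vee\chi,\\
Q\sqcap A_\beta\sqsubseteq\bot.
\end{array}
\]
For each $h$, consider a single element that belongs exactly to $C_h$, to the $C_j$ with $h\succ j$, and to all $A_\psi$. This is a model of the TBox. These models show that the knowledge base is admissible, and that specificity is exactly the given order.

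Since $Q$ is subsumed by all $C_j$, the concept $E_X$ is the conjunction of $Q$ and all $A_d$, $d\in X$. If $X$ satisfies $\beta$, induction on subformulas gives $\TT\models E_X\sqsubseteq A_\beta$, so $X$ is not feasible. Otherwise, consider a single element that belongs exactly to $Q$, to all $C_j$, and to the $A_\psi$ with $\psi$ true under $X$. This is a model of the TBox in which $E_X$ is non-empty, and $A_z$ is empty unless $z\in X$. So $X$ is feasible, and it supports the query iff $z\in X$. Now apply Proposition~\ref{prop:opt}.
\end{proof}

From now on, an instance is specified by a shape, a formula $\beta$ and a default $z$.

\subsection{Three reductions}

A sequence of pairs of defaults $(a_1,\bar a_1),\dots,(a_n,\bar a_n)$ is a \emph{ladder} if these $2n$ defaults lie in distinct blocks and, for $i\leq j$, no member of the $j$-th pair is above a member of the $i$-th pair.

\begin{lemma}\label{lem:qbf}
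Consider a shape whose defaults are $a_i,\bar a_i$ $(1\le i\leq n)$, $u_j,\bar u_j$ $(1\le j\leq m)$ and $z$, where $m\geq0$. Assume one of the following:
\begin{enumerate}
\item[(A)] the pairs $(a_i,\bar a_i)$ form a ladder, each $u_j$ is tied with $\bar u_j$, and $z$ is neither above any default nor tied with a member of the ladder;
\item[(B)] the only relations between distinct defaults are $u_j\rhd\bar u_j$, $j=1,\dots,m$.
\end{enumerate}
Given $\Phi=\forall p_1\dots p_n\exists q_1\dots q_m\,\varphi$, one can construct in polynomial time a formula $\beta$ such that $z$ belongs to every optimal set iff $\Phi$ is true.
\end{lemma}
\begin{proof}
Let $a_i,\bar a_i,u_j,\bar u_j$ stand for the literals $p_i,\neg p_i,q_j,\neg q_j$. For an assignment $\sigma$, let $[\sigma]$ be the set of defaults standing for its true literals. Let $\nu$ be the positive formula obtained from the negation normal form of $\neg\varphi$ by replacing literals with defaults. Put
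\[
\beta=\bigvee_i(a_i\wedge\bar a_i)\ \vee\ \bigvee_j(u_j\wedge\bar u_j)\ \vee\ \big(\nu\wedge(z\vee u_1\vee\dots\vee u_m)\big).
\]
For each assignment $\sigma$ to the $p_i$, the set $X_\sigma=[\sigma]\cup\{\bar u_1,\dots,\bar u_m\}$ is feasible and omits $z$.

Let $X$ be an optimal set omitting $z$. If it contained some $u_j$, it would falsify $\nu$, and $X\cup\{z\}$ would be feasible. So $X$ contains no $u_j$. It is then a subset of some $X_\sigma$, and equals it by optimality. It therefore suffices to show that $X_\sigma$ is dominated by a feasible set iff $\varphi(\sigma,\tau)$ is true for some assignment $\tau$ to the $q_j$.

If $\varphi(\sigma,\tau)$ is true, then $Y=[\sigma]\cup[\tau]\cup\{z\}$ is feasible. It arises from $X_\sigma$ by replacing some $\bar u_j$ with $u_j$ and adding $z$. Under (A) the replacements leave the profile unchanged. Under (B) each loss on $\{\bar u_j\}$ is below a gain on $\{u_j\}$. In both cases $Y$ dominates $X_\sigma$.

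Conversely, let a feasible $Y$ dominate $X_\sigma$. It contains at most one member of each pair. We show that $Y\setminus\{z\}=[\sigma]\cup[\tau]$ for some $\tau$. As $Y\neq X_\sigma$, it then contains $z$ or some $u_j$. Hence it falsifies $\nu$, and $\varphi(\sigma,\tau)$ is true.

Under (B), nothing is above a member of $[\sigma]$, so $[\sigma]\subseteq Y$. Moreover $Y$ can omit $\bar u_j$ only if it contains $u_j$. This gives the required form.

Under (A), call $i$ \emph{flipped} if $Y$ contains the member of $\{a_i,\bar a_i\}$ that is not in $[\sigma]$. Each pair $\{u_j,\bar u_j\}$ lies within a block, and contributes one element to $X_\sigma$ and at most one to $Y$. So $Y$ can gain only on the block of $z$ and on blocks of members of flipped pairs. Suppose that there is a flipped index, and let $i$ be the least. Let $e$ be the member of the $i$-th pair in $[\sigma]$, so that $e\notin Y$. The block of $e$ consists of $e$ and possibly some pairs $\{u_j,\bar u_j\}$, so $Y$ loses on it. By the ladder condition and the assumption on $z$, no block on which $Y$ gains is above it. This contradicts domination.

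So no index is flipped, and $Y$ gains only on the block of $z$. No block is below that one, so $Y$ loses nowhere. Hence $|Y|>|X_\sigma|=n+m$, and $Y$ consists of $z$ and one member of each pair. As no index is flipped, $[\sigma]\subseteq Y$.
\end{proof}

\begin{lemma}\label{lem:lex}
Consider a shape whose defaults are $u_j,\bar u_j,c_j$ $(1\le j\leq n)$, and assume:
\begin{enumerate}
\item[(C)] each $u_j$ is tied with $\bar u_j$, we have $c_1\rhd\dots\rhd c_n$, and $c_i\unrhd u_j$ holds for no $i,j$.
\end{enumerate}
Given a satisfiable $\varphi(q_1,\dots,q_n)$, one can construct in polynomial time a formula $\beta$ such that $c_n$ belongs to every optimal set iff $q_n$ is true in the lexicographically greatest model $\tau^*$ of $\varphi$.
\end{lemma}
\begin{proof}
With $\nu$ and $[\tau]$ as in the previous proof, put
\[
\beta=\bigvee_j(u_j\wedge\bar u_j)\ \vee\ \Big(\bigwedge_j(u_j\vee\bar u_j)\ \wedge\ \Big(\nu\vee\bigvee_j(c_j\wedge\bar u_j)\Big)\Big).
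\]
Call a feasible set \emph{full} if it meets every pair $\{u_j,\bar u_j\}$. A feasible set that is not full remains feasible when $c_n$ is added. So all optimal sets that are not full contain $c_n$.

The full sets are the sets $[\tau]\cup J$, where $\tau$ is a model of $\varphi$ and $J\subseteq\{c_j\mid\tau(q_j)=1\}$. They all have the same counts on the blocks that contain the pairs. Let $X^*=[\tau^*]\cup\{c_j\mid\tau^*(q_j)=1\}$. For any other full set, the characteristic vector of $J$ is lexicographically smaller than $\tau^*$, so $X^*$ dominates that set. A feasible set that is not full loses, compared with $X^*$, on a block containing a pair. It can gain only on blocks $\{c_i\}$, none of which is above that block. So it does not dominate $X^*$. Hence $X^*$ is optimal and is the only optimal full set. It contains $c_n$ iff $\tau^*(q_n)=1$.
\end{proof}

\begin{lemma}\label{lem:card}
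For shapes with a single block, deciding whether $z$ belongs to every optimal set is $\Thp$-hard.
\end{lemma}
\begin{proof}
Given disjoint graphs $G_1$ and $G_2$, add isolated vertices so that they have equally many vertices and $G_1$ has an isolated vertex $z$. This leaves $\mathrm{vc}$ unchanged. Let $G$ be their union, with all edges between $G_1$ and $G_2$ added. Take the vertices of $G$ as the defaults, and let $\beta$ be the disjunction of $v\wedge v'$ over its edges $\{v,v'\}$. The optimal sets are the maximum independent sets of $G$. Each lies within $G_1$ or within $G_2$, and those within $G_1$ contain $z$. So all of them contain $z$ iff $G_1$ has a larger independent set than any in $G_2$, that is, iff $\mathrm{vc}(G_1)<\mathrm{vc}(G_2)$.
\end{proof}

\subsection{Finding the shapes in a hereditary class}

An \emph{array} with $n$ rows and $c$ columns is a shape on $\{1,\dots,n\}\times\{1,\dots,c\}$. When rows are deleted, the remaining ones are renumbered in order.

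\begin{lemma}\label{lem:ramsey}
Let $\mathcal F$ be a class of arrays with $c$ columns that is closed under deleting rows and has members with arbitrarily many rows. There is an algorithm that, given $n\geq2$, outputs a member of $\mathcal F$ with $n$ rows in time polynomial in $n$.
\end{lemma}
\begin{proof}
Colour a pair of rows by the two-row array left after deleting all other rows. There are finitely many colours. By Ramsey's theorem and closure under deletion, for each $n\geq2$ the class $\mathcal F$ contains an array with $n$ rows in which all pairs have the same colour. Some colour occurs in this way for infinitely many $n$ and hence, by deletion, for all $n\geq2$. This colour determines the relation between any two entries. The algorithm stores it as a constant and writes down the array.
\end{proof}

\begin{lemma}\label{lem:ladder}
If $\iota(P)\geq2n$, then $P$ contains a ladder of $n$ pairs.
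\end{lemma}
\begin{proof}
Remove blocks as follows, until none is left. If the remaining blocks have a unique maximal member, remove it. Otherwise remove two maximal members and record them as the next pair. A block removed alone is above all blocks removed later, so the blocks removed alone form a chain. Thus at least $\iota(P)$ blocks are removed in pairs. Choose one default from each block of the first $n$ pairs. The blocks of the $i$-th pair were maximal when those of all pairs $j\geq i$ were still present, so this is a ladder.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:realize}, it is enough to construct in polynomial time members of $\HH$, of the required size, to which Lemma~\ref{lem:qbf}, \ref{lem:lex} or~\ref{lem:card} applies.

\smallskip
(a) If $\mu$ is unbounded, then by heredity $\HH$ contains every shape consisting of mutually unrelated two-element chains and isolated defaults. These include all shapes satisfying (B).

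Suppose that $\min(\iota,\theta)$ is unbounded. Let $\mathcal F$ be the class of arrays in $\HH$ with rows $(a_i,\bar a_i,u_i,\bar u_i)$ such that the pairs $(a_i,\bar a_i)$ form a ladder and each $u_i$ is tied with $\bar u_i$. It is closed under deleting rows. To find a member with $n$ rows, take $P\in\HH$ with $\iota(P),\theta(P)\geq4n$, and a ladder of $n$ pairs in it (Lemma~\ref{lem:ladder}). Removing the ladder leaves at least $2n$ ties. A block $b$ contains $\lfloor|b|/2\rfloor\geq(|b|-1)/2$ disjoint pairs. So there are $n$ disjoint pairs of tied defaults outside the ladder, as needed.

Given $\Phi$ with $m=n$, use Lemma~\ref{lem:ramsey} to construct a member of $\mathcal F$ with $n+2$ rows. Let $z$ be an entry that is above no entry. The block of $z$ contains at most one member of the ladder. Hence there are $n$ rows that contain neither $z$ nor a member of the ladder tied with $z$. The restriction to these rows and $z$ belongs to $\HH$ and satisfies (A).

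\smallskip
(d) Argue in the same way with rows $(a_i,\bar a_i)$, for which Lemma~\ref{lem:ladder} needs only that $\iota$ is unbounded. This gives members of $\HH$ satisfying (A) with $m=0$. For $m=0$, the truth of $\Phi$ is the validity of $\varphi$.

\smallskip
(b) By (a) and $\Dep\subseteq\Pip$, we may assume that $\min(\iota,\theta)\leq t$ on $\HH$. Let $\mathcal F$ be the class of arrays in $\HH$ with rows $(u_j,\bar u_j,c_j)$ that satisfy (C). It is closed under deleting rows. By Lemmas~\ref{lem:ramsey} and~\ref{lem:lex}, it suffices to show that it has a member with $n$ rows for each $n\geq1$.

Take $P\in\HH$ with $M=\delta(P)\geq2n(2n+t)$. Then $\theta(P)\geq M>t$, so $\iota(P)\leq t$. Fix a longest chain of blocks. If $P$ has at least $2n+t$ blocks that are not singletons, then $2n$ of them lie on the chain. Take a pair $u_j,\bar u_j$ from each of the upper $n$, and take $c_1,\dots,c_n$ from the lower $n$, in descending order.

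Otherwise, fewer than $2n+t$ blocks carry ties. The blocks of level at least $M$ carry at least $M$ ties, so one of them, say $b$, has at least $2n$ elements. At least $M-t\geq n$ blocks of the chain are different from $b$ and not above $b$. Take $n$ disjoint pairs $u_j,\bar u_j$ from $b$, and take $c_1,\dots,c_n$ from $n$ of those blocks, in descending order. In both cases (C) holds.

\smallskip
(c) By (b) and $\Thp\subseteq\Dep$, we may assume that $\delta\leq t$ on $\HH$. By Lemma~\ref{lem:low}, all but $t$ ties of a shape in $\HH$ are carried by at most $t+1$ blocks. As $\theta$ is unbounded, so is the size of the blocks. Hence $\HH$ contains all shapes with a single block, and Lemma~\ref{lem:card} applies.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
The upper bounds follow from Proposition~\ref{prop:upper} and these observations. If $s=1$, then $\theta=0$. If there is one concept or $\succ$ is linear, then $\iota=0$. If the number of concepts and $\rho$ are bounded, then so is the number of blocks, and hence $\iota$ and $\delta$; if $s$ is bounded too, so is $\theta$. If $\succ$ has width at most $w$, in particular if there are at most $w$ concepts, then $\mu\leq w$, since incomparable blocks belong to distinct, incomparable concepts. If $\succ$ is empty and $\rho=1$, then $\mu=0$.

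For the lower bounds we apply Lemma~\ref{lem:realize} to the following layouts, where $U_j$ denotes the block $\{u_j,\bar u_j\}$.
\begin{itemize}
\item A single block gives $\Thp$-hardness (Lemma~\ref{lem:card}), with one concept and $\rho=1$.
\item The chain $U_1\rhd\dots\rhd U_n\rhd c_1\rhd\dots\rhd c_n$ satisfies (C) and gives $\Dep$-hardness with $s=2$. It has a layout with one concept, and one with $\succ$ linear and $\rho=1$.
\item The two unrelated chains $U_1\rhd\dots\rhd U_m\rhd a_1\rhd\dots\rhd a_n\rhd z$ and $\bar a_1\rhd\dots\rhd\bar a_n$ satisfy (A). They give $\Pip$-hardness with $s=2$ and, for $m=0$, $\coNP$-hardness with $s=1$. They have a layout with two concepts, and one with $\succ$ of width $2$ and $\rho=1$.
\item The pairwise incomparable blocks $U_j,\{a_i\},\{\bar a_i\},\{z\}$ satisfy (A), and have a layout with $\succ$ empty and $\rho=1$. They give $\Pip$-hardness with $s=2$ and, for $m=0$, $\coNP$-hardness with $s=1$.
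\item The shapes satisfying (B) give $\Pip$-hardness with $s=1$. They have a layout with $\succ$ empty and $\rho=2$, and one with $\rho=1$.
\end{itemize}
Every fragment in the table whose entry is not $\PT$ contains one of these families with the same complexity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
Take a $\Pip$-hard family with $s\leq2$ from the previous proof, and give weight $3^l$ to the defaults of rank $l$, where ranks are numbered consecutively from $0$. Every instance $x$ of $Q$ belongs to every $C_j$, and its total weight for $C_j$ is $\sum_l n_{j,l}(x)\,3^l$. As $n_{j,l}(x)\leq2$, the weighted and the ranked preferences coincide on the instances of $Q$. By the first assertion of Proposition~\ref{prop:opt}, the query has the same truth value in all canonical models, so the answer is unchanged. A family with $\rho=1$ gives the first claim, and the family with two concepts gives the second.
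\end{proof}

\end{document}
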